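# The Price of Composing Local Prediction Sets on Stream Networks with Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2025) build joint conformal sets on small parts of a stream network and suggest composing them to cover the whole network. We determine what composition must cost. Consider Gaussian errors at $I\to\infty$ sites, and a prediction set that is an intersection of constraints on groups of at most $k=I^{o(1)}$ sites. Let $\rho$ be the $I$-th root of its volume, normalized so that the oracle ellipsoid has $\rho\to1$, and let $b=(\log I)/k$. With a nearly linear number of groups and $k\ge\log\log I$, we prove that $\rho^2-1-2\log\rho\ge(2-o(1))b$. This holds for every covariance matrix when the constraints are convex. It holds for arbitrary measurable constraints under the exponential tail-up model of bounded in-degree, where Bonferroni-calibrated ellipsoids on suitable groups attain it. With unrestricted groups the bound can be beaten. For independent sites, the sharp optimum is given by the largest entropy of a density lying below $I^{1/k}$ times the Gaussian density, and product tests on random panels of sites attain it. For tail-up networks of bounded in-degree and $k\gg\log I$, panels lower the optimal excess $\rho-1$ from $(1+o(1))\sqrt b$ to $\Theta(b)$. Given the covariance, both constructions yield split conformal sets of level $1-\alpha$ from only $\lceil1/\alpha\rceil$ calibration points.

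## 1 Introduction

Forecasts on a river or road network are made at many sites at once, and decisions often require one set that covers all of them. The STACI method of Zhang et al. [1] uses the network topology to shape an ellipsoid for this purpose. Its efficiency theorem says that, for Gaussian errors and small miscoverage, the inverse covariance gives the best ellipsoid. The method is intended for subgraphs of 2 to 30 sites. For larger networks, its authors propose building sets on corridors and composing them while controlling their cross-correlation [1, Section 8].

We ask how far this proposal can be taken. Two features make a lower bound difficult. (*i*) *Overlap*: groups may share sites, so the volume is not a product of local volumes. (*ii*) *Joint calibration*: local failures may be strongly correlated, so their probabilities can sum to far more than the miscoverage level. The local sets also need not be ellipsoids, or even convex.

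We find two sharp answers, depending on how many groups are allowed. Both maximize an entropy subject to the budget $b=(\log I)/k$, where $I$ is the number of sites and $k$ is the group size. With few groups, the budget bounds the *mean* of a log-likelihood ratio. With unrestricted groups and independent sites, it bounds the *supremum*.

For Gaussian errors and $k=I^{o(1)}$, our contributions are the following.

- **The price of corridors.** For nearly linearly many groups and $k\ge\log\log I$, we find the least possible volume under the exponential tail-up model of bounded in-degree. Exact joint calibration and nonconvex shapes gain nothing at first order over Bonferroni-calibrated ellipsoids. For convex local sets, the lower bound holds for every covariance.
- **The price of locality.** For independent sites, we find the least possible volume over all choices of groups and all measurable local sets. It is strictly below the corridor optimum.
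- **A separation on stream networks.** Under the same tail-up model, coming within a small fixed relative error $\delta$ of the oracle takes corridors of about $\delta^{-2}\log I$ sites. With unrestricted groups, size of order $\delta^{-1}\log I$ is necessary and sufficient.

## 2 Related Works

Tail-up covariances come from spatial statistics on rivers [2]. Ellipsoidal conformal sets for multivariate time series appear in [3], and [1, 4] use a graph to regularize their shape. Composition of block-level guarantees by a union bound is studied in [5]. We are concerned with the smallest volume that any composition can have.

The closest statistical work is by Klaassen [6]. He considers particular sparsely convex regions, a class from [7] consisting of intersections of convex constraints on few coordinates. He shows that these regions have exponentially smaller volume than the corresponding cube. We optimize over all groups and all local sets, and obtain matching bounds with sharp constants. We know of no earlier result of this kind.

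Related approximation questions arise in complexity theory. Random local constraints were used by Talagrand [8] and by O'Donnell and Wimmer [9]. De, Nadimpalli and Servedio [10] use them to approximate $\ell_p$ balls in Gaussian measure, and our panels follow that idea. Lovett, Wu and Zhang [11] prove sharp sparsification bounds for Boolean formulas of small width. Approximation in probability does not control volume, because a set of negligible Gaussian measure can carry almost all of it.

Several ingredients of our proofs are borrowed.

- The corridor curve is the Gaussian form of the source-coding error exponent [12].
- Freezing dangerous constraints before applying the local lemma is an idea of Beck [13].
- Bounding volume through a dilated Gaussian and a correlation inequality follows work on polytopes with few facets [14].
- Our repair process resembles Moser–Tardos resampling [15], and its rate $I^{-1/k}$ is familiar from sample-based property testing [16].
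- Thresholds that grow linearly with the index of a test recall the Poisson functional representation [17].

## 3 Problem

As in [1], observations at sites $[I]=\{1,\dots,I\}$ satisfy $Y_t=f(X_t)+\epsilon_t$. Translation affects neither volume nor locality, so we work with sets for the error $\epsilon\in\mathbb R^I$.

**Definition 1 (Local set).** A set is *$k$-local with $N$ groups* if it has the form
$$\mathcal C=\bigcap_{j=1}^N\{y:\ y_{S_j}\in C_j\},\qquad S_j\subseteq[I],\quad |S_j|\le k,$$
where the *local sets* $C_j$ are Borel. The groups $S_j$ may overlap.

**Assumption 1 (Gaussian errors).** The error is $\epsilon\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Limits are taken as $I\to\infty$, with $k=I^{o(1)}$ and $\alpha\in(0,1)$ fixed. We write
$$b=\frac{\log I}{k},\qquad \ell=\min\{k,\log I\}.$$

Efficiency is measured in [1] by $\mathrm{Vol}^{1/I}$. We normalize it as
$$\rho(\mathcal C)=\frac{\mathrm{Vol}(\mathcal C)^{1/I}}{\det(2\pi e\,\Sigma)^{1/(2I)}}.$$
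The oracle ellipsoid of coverage $1-\alpha$ is a superlevel set of the density, so it has the least volume among all sets of that coverage. By Stirling's formula it has $\rho=1+O(I^{-1/2})$.

The sites of a stream network form a forest in which each site has at most one downstream neighbor. Let $\mathrm{up}(v)$ be the set of sites immediately upstream of $v$, and let $d(u,v)$ be the distance along the stream, positive for distinct sites.

**Assumption 2 (Tail-up model).** We have $|\mathrm{up}(v)|\le D$ for a fixed $D\ge0$. If $u$ equals $v$ or lies upstream of it, then
$$\Sigma(u,v)=\Sigma(v,u)=\sigma^2\sqrt{w_u/w_v}\;e^{-d(u,v)/r}.$$
Sites not connected by flow are uncorrelated. The weights are positive and satisfy $\sum_{u\in\mathrm{up}(v)}w_u\le w_v$.

This is the covariance model of [1]. The forest, weights, distances and parameters $\sigma,r>0$ may vary arbitrarily with $I$. The case $D=0$ is that of independent sites.

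## 4 Proposed Framework

We give two nonconformity scores whose sublevel sets are $k$-local. Both use a known $\Sigma$ satisfying Assumption 2.

**Local Innovations.** Put $A_{vu}=\Sigma(u,v)/\sigma^2$ for $u\in\mathrm{up}(v)$, and define
$$Z_v(y)=\frac{y_v-\sum_{u\in\mathrm{up}(v)}A_{vu}y_u}{\sigma\big(1-\sum_{u\in\mathrm{up}(v)}A_{vu}^2\big)^{1/2}}.$$
Each $Z_v$ involves at most $D+1$ sites, and $Z(\epsilon)$ is standard Gaussian (Lemma 7).

**Corridor Score.** Let $R_{\rm c}(b)>1$ be the solution of
$$R^2-1-2\log R=2b.\tag{1}$$
For large $k$, Lemma 8 partitions the sites into blocks $G_1,\dots,G_N$ with
$$|G_j\cup\mathrm{up}(G_j)|\le k,\qquad N\le\big(1+O(k^{-1/2})\big)I/k.\tag{2}$$
Each block is a union of connected pieces of the network. On an unbranched stream it is a single stretch. The score is
$$s_{\rm c}(y)=\max_j\frac{\|Z_{G_j}(y)\|^2}{k\,R_{\rm c}(b)^2}.$$

**Panel Score.** Let $\varphi$ be the standard normal density. For $\beta>0$, define
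$$q_\beta(z)=e^\beta\min\{\varphi(z),\varphi(a)\},$$
where $a>0$ is chosen so that $q_\beta$ integrates to one. Thus $q_\beta=te^{-g}$, with $t=e^\beta\varphi(a)$ and $g(z)=(z^2-a^2)_+/2$. Put
$$m=\int gq_\beta=e^\beta\!\int g\varphi,\qquad H(\beta)=m-\log t,\qquad R_{\rm p}(\beta)=\frac{e^{H(\beta)}}{\sqrt{2\pi e}}.\tag{3}$$
Here $H(\beta)$ is the differential entropy of $q_\beta$.

Suppose $k\ge D+1$. Set $k'=\lfloor k/(D+1)\rfloor$, and take $g$ and $m$ at $\beta=b':=\log(I\log^2I)/k'$. Draw independent uniform $k'$-subsets $T_1,T_2,\dots$ of $[I]$, called *panels*, independently of the data. The score is
$$s_{\rm p}(y)=\max\Bigg\{\max_i\frac{Z_i(y)^2}{4\log I},\ \ \sup_{j\ge1}\frac{I\log I}{j}\prod_{i\in T_j}\frac{g(Z_i(y))}{m}\Bigg\}.$$
Only the first occurrence of each panel matters, so this is a finite maximum. A panel rejects when all of its innovations are large together.

**Uncertainty Set Construction.** Given calibration errors $\epsilon_1,\dots,\epsilon_n$ and either score $s$, let $\hat Q$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest calibration score. The split conformal set [18] is $\hat{\mathcal C}=\{s\le\hat Q\}$. We compare it with the *reference sets* $\mathcal C_{\rm c}=\{s_{\rm c}\le1\}$ and $\mathcal C_{\rm p}=\{s_{\rm p}\le1\}$.

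## 5 Theoretical Analysis

We first show that the conformal sets are valid and usually lie inside the reference sets. We then compare the reference sets with all other compositions. Proofs are in Appendix A.

### 5.1 Coverage Validity

**Theorem 1 (Validity).** Let $n\ge1/\alpha$. Use $s_{\rm c}$ with $k\to\infty$, or $s_{\rm p}$ with $k\ge D+1$.

(a) For any exchangeable $\epsilon_1,\dots,\epsilon_{n+1}$, we have $\mathbb P(\epsilon_{n+1}\in\hat{\mathcal C})\ge1-\alpha$.

(b) If each error satisfies Assumptions 1 and 2, the reference set has coverage $1-o(1)$, and it contains $\hat{\mathcal C}$ with probability $1-o(1)$.

### 5.2 Prediction Efficiency

**Proposition 1 (The two curves).** The functions $R_{\rm c}$ and $R_{\rm p}$ are continuous and strictly increasing, with $1<R_{\rm p}<R_{\rm c}$ on $(0,\infty)$. Moreover,
$$R_{\rm c}(b)-1\sim\sqrt b,\qquad R_{\rm p}(b)-1\sim b/2\qquad(b\to0),$$
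$$R_{\rm c}(b)^2\sim2b,\qquad R_{\rm p}(b)^2\sim\frac{4b}{\pi e}\qquad(b\to\infty).$$

**Theorem 2 (Corridors).** Suppose Assumption 1 holds and $k\ge\log\log I$. Let $\mathcal C$ be $k$-local with $N$ groups, with $\mathbb P(\epsilon\in\mathcal C)\ge1/\log I$. Suppose that either all its local sets are convex or Assumption 2 holds. Fix $\eta,\nu\in(0,1)$. For all large $I$:

(a) If $N\le Ie^{o(\ell)}$, then $\rho(\mathcal C)\ge R_{\rm c}((1-\eta)b)$.

(b) If $k/\log I\to\infty$ and $N\le I^{2-\nu}$, then $\rho(\mathcal C)\ge1+\nu\sqrt b/50$.

(c) Under Assumption 2, the set $\mathcal C_{\rm c}$ has at most $I$ groups and $\rho(\mathcal C_{\rm c})\le R_{\rm c}((1+\eta)b)$.

**Remark 1.** The condition in (a) allows one neighborhood around every site. It also allows all flow paths of at most $k$ sites simultaneously, since there are at most $Ik$ of them. The only coverage assumption concerns the joint probability, whereas $\mathcal C_{\rm c}$ is calibrated by a union bound. Controlling the cross-correlation between corridors therefore cannot improve the leading term.

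**Theorem 3 (Unrestricted groups).** Suppose Assumption 1 holds. Let $\mathcal C$ be any $k$-local set with $\mathbb P(\epsilon\in\mathcal C)\ge1/\log I$. Fix $\eta\in(0,1)$. For all large $I$:

(a) Under Assumption 2, $\rho(\mathcal C)\ge R_{\rm p}((1-\eta)b)^{1/(D+1)}$.

(b) If $\Sigma$ is any covariance with condition number $\kappa$, then $\rho(\mathcal C)\ge\kappa^{-1/2}R_{\rm p}((1-\eta)b)$.

(c) Under Assumption 2 with $k\ge D+1$, with probability $1-o(1)$ over the panels,
$$\rho(\mathcal C_{\rm p})\le R_{\rm p}\big((1+\eta)(\log I)/k'\big).$$

In particular, for independent sites the infimum of $\rho$ over $k$-local sets of coverage at least $1-\alpha$ is $R_{\rm p}((1+o(1))b)$.

**Remark 2.** Under Assumption 2 with $k\gg\log I$, the optimal excess $\rho-1$ is $(1+o(1))\sqrt b$ for corridors. For unrestricted groups it lies between $b/(2D+2)$ and $(D+1)b/2$, up to factors $1+o(1)$. By Theorem 2(b), improving the order $\sqrt b$ requires at least $I^{2-o(1)}$ groups. For a sense of scale, $(R_{\rm c},R_{\rm p})\approx(1.33,1.04)$ at $b=0.1$ and $(2.12,1.29)$ at $b=1$. If $k$ and $\kappa$ stay bounded, Theorem 3(b) forces $\rho$ to grow at least like $\sqrt{\log I}$.

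**Remark 3.** The lower bounds apply to data-dependent methods, even those that know $f$ and $\Sigma$. Suppose a method has marginal coverage $1-\alpha$, and the test error is independent of its input. Then the set it outputs has coverage at least $1/\log I$ with probability at least $1-\alpha-1/\log I$. The bounds apply to every such output of the stated form.

## 6 Limitation

The volume results are asymptotic and assume Gaussian errors. We report no experiments. The constructions take $f$ and $\Sigma$ as known, and the panel score may involve superpolynomially many groups. On a branched network, the groups that attain Theorem 2 need not be connected, and requiring connectedness may cost more. For unrestricted groups, we obtain the sharp constant only when the sites are independent.

## 7 Conclusion

For Gaussian errors, the cost of composing local prediction sets is governed by $(\log I)/k$. With nearly linearly many groups on a tail-up network of bounded in-degree, ellipsoids and a union bound are already optimal at first order once $k\ge\log\log I$. Further gains require many more groups, and random panels provide them.

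Two questions remain. One is the sharp constant for unrestricted groups when the sites are dependent. The other is how the optimum moves from $R_{\rm c}$ to $R_{\rm p}$ as the number of groups grows.

## Appendix A Theoretical proofs

We use three published tools.

- **Chi-square tails.** For $x\ge1$, the Chernoff bound gives $\mathbb P(\chi_d^2\ge dx)\le e^{-d(x-1-\log x)/2}$. This is at most $e^{-d(x-1)^2/8}$ when $x\le2$. Also, $\mathbb P(\chi^2_d\le d-2\sqrt{du})\le e^{-u}$ for $u>0$ [19].
- **Gaussian correlation inequality [20].** A nondegenerate Gaussian measure $Q$ satisfies $Q(\bigcap_jK_j)\ge\prod_jQ(K_j)$ for finitely many convex sets symmetric about its mean.
- **Local lemma [21, Lemma 5.1.1].** Suppose each of $N$ events is independent of the collection of all but at most $d_*$ of the others, and has probability at most $z(1-z)^{d_*}$, where $0<z<1$. Then with probability at least $(1-z)^N$ none occurs.

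Proposition 1 is proved in A.4, independently of the theorems. It implies that, for fixed $0<c<c'$, there is $c_0>0$ such that for all $b>0$,
$$\log\frac{R_{\rm c}(c'b)}{R_{\rm c}(cb)}\ge c_0\min\{1,\sqrt b\},\qquad \log\frac{R_{\rm p}(c'b)}{R_{\rm p}(cb)}\ge c_0\min\{1,b\}.\tag{4}$$
Indeed, each left side divided by the corresponding minimum is continuous and positive, with positive limits at $0$ and $\infty$. We use (4) to absorb error terms.

### A.1 Proof of Theorem 1

Part (a) is the split conformal guarantee, since the score is fixed independently of the errors.

For (b), let $\delta=\mathbb P(s(\epsilon)>1)$. For the corridor score, (1) and the Chernoff bound show that each block fails with probability at most $e^{-kb}=1/I$. By (2), $\delta\le N/I=O(1/k)$.

For the panel score, fix the panels. The first term exceeds one with probability at most $Ie^{-2\log I}=1/I$. The products $\prod_{i\in T_j}g(Z_i)/m$ all have the law of a single variable $V$. By (3), $\mathbb EV=e^{-k'b'}=1/(I\log^2I)$. Hence
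$$\delta\le\frac1I+\sum_{j\ge1}\mathbb P(VI\log I>j)\le\frac1I+\frac1{\log I}.$$

Finally, $\hat Q>1$ requires at least $\lfloor\alpha(n+1)\rfloor\ge\alpha n/2$ calibration scores to exceed one. By Markov's inequality, this has probability at most $2\delta/\alpha=o(1)$. ∎

### A.2 Proof of Theorem 2

We condition on a few sites until every constraint is very unlikely to fail. A wider Gaussian on the remaining sites then satisfies all the constraints with probability $e^{-o(I)}$, which forces a large volume.

For a Borel set $G\subseteq\mathbb R^d$ and $\Gamma\succ0$, write
$$v_\Gamma(G)=\log\mathrm{Vol}(G)-\tfrac12\log\det(2\pi e\Gamma),$$
so that $I\log\rho(\mathcal C)=v_\Sigma(\mathcal C)$. For a partition $[I]=W\cup U$, let $\Sigma_{U|W}$ be the conditional covariance and let $\mathcal C_y\subseteq\mathbb R^U$ be the section of $\mathcal C$ at $y\in\mathbb R^W$. Since $\det\Sigma=\det\Sigma_W\det\Sigma_{U|W}$, Fubini's theorem gives, for $G\subseteq\mathbb R^W$ of positive volume,
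$$v_\Sigma(\mathcal C)\ge v_{\Sigma_W}(G)+\inf_{y\in G}v_{\Sigma_{U|W}}(\mathcal C_y).\tag{5}$$
The first term is read as zero when $W=\emptyset$.

**Lemma 1 (Volume from probability).** If $G\subseteq\mathbb R^d$ has probability at least $e^{1-u}$ under $\mathcal N(\mu,\Gamma)$, then $v_\Gamma(G)\ge-u-\sqrt{du}$.

*Proof.* Remove the points whose squared Mahalanobis distance from $\mu$ is at most $d-2\sqrt{du}$. The rest of $G$ has probability at least $e^{1-u}-e^{-u}\ge e^{-u}$. On it, the density is at most $\det(2\pi e\Gamma)^{-1/2}e^{\sqrt{du}}$. ∎

**Lemma 2 (Freezing).** Let $\mathcal C$ be $k$-local with coverage at least $p$. Let $W_0\subseteq[I]$, $\theta\in(0,1)$ and $M\in\mathbb N$. For $W\subseteq[I]$, define
$$G_W=\{y\in\mathbb R^W:\ \mathbb P(\epsilon_{S_j}\notin C_j\mid\epsilon_W=y)\le\theta\text{ for all }j\}.$$
There is a deterministic $W\supseteq W_0$ with $|W\setminus W_0|\le kM$ and
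$$\mathbb P(\epsilon_W\in G_W)\ge(p-e^{-\theta M})(I+1)^{-kM}.$$

*Proof.* Start with $W=W_0$ and reveal $\epsilon_W$. While $\epsilon_W\notin G_W$, take the least $j$ whose conditional failure probability exceeds $\theta$, add $S_j$ to $W$, and reveal the new coordinates.

Each choice depends only on coordinates already revealed. Given the past, each step therefore finds $\epsilon_{S_j}\notin C_j$ with probability greater than $\theta$. This never happens when $\epsilon\in\mathcal C$. So the probability that $\epsilon\in\mathcal C$ and $M$ steps are performed is at most $(1-\theta)^M$.

Thus, with probability at least $p-e^{-\theta M}$, the process stops within $M$ steps at a set $W$ with $\epsilon_W\in G_W$. There are at most $(I+1)^{kM}$ possible final sets. ∎

**Lemma 3 (Dilation).** Let $0<c<\lambda<1$ and $x=R_{\rm c}(cb)^2$. Let $\tau>0$ satisfy $\tau\le(\lambda-c)/(2\sqrt c)$ and $\tau\min\{1,\sqrt b\}\le1$. If a set $B$ in dimension at most $k$ has probability at most $\theta$ under $\mathcal N(\mu,\Gamma)$, then its probability under $\mathcal N(\mu,x\Gamma)$ is at most
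$$\zeta=I^\lambda\theta+e^{-\tau^2\ell/8}.$$

*Proof.* After an affine map and the addition of independent coordinates, the first law is standard Gaussian on $\mathbb R^k$. By (1), the log-likelihood ratio of the second law to the first is distributed under the second as
$$c\log I+\tfrac12(x-1)(\chi_k^2-k).$$
The part of $B$ where it is at most $\lambda\log I$ has probability at most $I^\lambda\theta$.

Using $\log(1+2s+2s^2)\le2s$ with $s=\sqrt{cb}$, we get
$$x-1\le2\sqrt{cb}+2cb\le4\sqrt c\,\max\{\sqrt b,b\}.\tag{6}$$
So a log-likelihood ratio above $\lambda\log I$ forces $\chi_k^2/k>1+\tau\min\{1,\sqrt b\}$. Since $k\min\{1,b\}=\ell$, this has probability at most $e^{-\tau^2\ell/8}$. ∎

**Lemma 4.** Assume the hypotheses on $k$ and $\mathcal C$ in Theorem 2, and add trivial constraints so that $N\ge I$. Fix $\gamma\in(0,1)$, and fix $c,\lambda,\tau$ as in Lemma 3 with $\theta=I^{-1+\gamma}$. If $\zeta N/I\le e^{-\gamma\ell}$, then
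$$\log\rho(\mathcal C)\ge\log R_{\rm c}(cb)-o(\min\{1,\sqrt b\}).$$

*Proof.* The assumptions on $k$ give $\ell\ge\log\log I$ and $k=e^{o(\ell)}$. Put $L=\lceil e^{\gamma\ell/4}\rceil$.

*Step 1: freeze.* In the convex case, let $W_0=\emptyset$. Otherwise, let $W_0$ consist of the cut set from Lemma 8 for this $L$, together with all sites lying in more than $kNL/I$ groups. In both cases $|W_0|\le2I/L$.

Apply Lemma 2 with $p=1/\log I$ and $M=\lceil I^{1-\gamma}\log I\rceil$, and then apply Lemma 1. This gives a set $W$ with
$$|W|\le3Ie^{-\gamma\ell/4},\qquad v_{\Sigma_W}(G_W)\ge-I^{1-\gamma/2+o(1)}.\tag{7}$$

*Step 2: dilate.* Fix $y\in G_W$. Let $U=[I]\setminus W$, let $\mu$ be the conditional mean of $\epsilon_U$, and let $Q=\mathcal N(\mu,x\Sigma_{U|W})$. Let $B_j\subseteq\mathbb R^U$ be the event that constraint $j$ fails when the coordinates in $W$ equal $y$. It depends on at most $k$ coordinates, so $Q(B_j)\le\zeta$ by Lemma 3. Note that $\zeta\le e^{-\gamma\ell}\to0$.

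*Step 3: satisfy all constraints together.* We claim that
$$Q(\mathcal C_y)\ge(1-2\zeta)^N\ge e^{-4\zeta N}.\tag{8}$$
In the convex case, the sets $B_j^c\cap(2\mu-B_j^c)$ are convex, symmetric about $\mu$, and of $Q$-measure at least $1-2\zeta$. The Gaussian correlation inequality gives (8).

Under Assumption 2, the pieces of Lemma 8 are conditionally independent given $\epsilon_W$. They remain independent under $Q$, whose covariance is a multiple of the conditional one. Each $B_j$ involves at most $k$ pieces. Each piece has at most $(D+1)L$ sites, and each site of $U$ lies in at most $kNL/I$ groups. The dependency degree thus satisfies $d_*\le(D+1)k^2L^2N/I$, and
$$\zeta d_*\le4(D+1)k^2e^{-\gamma\ell/2}\to0.$$
Hence $\zeta\le2\zeta(1-2\zeta)^{d_*}$ for large $I$, and the local lemma gives (8).

*Step 4: compute the volume.* Apply Lemma 1 to $Q$ with $u=1+4\zeta N\le5Ie^{-\gamma\ell}$. This yields
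$$v_{\Sigma_{U|W}}(\mathcal C_y)\ge|U|\log R_{\rm c}(cb)-O(Ie^{-\gamma\ell/2}),$$
uniformly in $y\in G_W$. By (6), $\log R_{\rm c}(cb)\le\log\log I\le\ell$ for large $I$. Combining this with (5) and (7),
$$\log\rho(\mathcal C)\ge\log R_{\rm c}(cb)-O(\ell e^{-\gamma\ell/4}).$$
The error is $o(\min\{1,\sqrt b\})$ because $\sqrt b\ge k^{-1/2}=e^{-o(\ell)}$. ∎

**Proof of Theorem 2.** (a) Take
$$c=1-\eta/2,\qquad\lambda=1-\eta/4,\qquad\tau=\eta/8,\qquad\gamma=\eta^2/1000.$$
Then $\zeta\le2e^{-\eta^2\ell/512}$, so $\zeta N/I\le e^{-\gamma\ell}$ for large $I$. Lemma 4 and (4) give the claim.

(b) Here $b\to0$ and $\ell=\log I$. Take $\lambda=\gamma=\nu/4$, $c=\lambda^2/128$ and $\tau=\sqrt8$. These satisfy the conditions of Lemma 3 for large $I$, and $\zeta\le2I^{-1+\nu/2}$. Hence $\zeta N/I\le2I^{-\nu/2}\le e^{-\gamma\ell}$. Lemma 4 and Proposition 1 give
$$\rho(\mathcal C)-1\ge(1-o(1))\,\nu\sqrt{b/2048}\ge\nu\sqrt b/50.$$

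(c) The linear map $Z$ sends $\Sigma$ to the identity, so we may compute $\rho$ in the coordinates $Z$. There $\mathcal C_{\rm c}$ is a product of balls of dimensions $d_j=|G_j|$. A ball of radius $R$ in $\mathbb R^d$ has volume at most $(2\pi eR^2/d)^{d/2}$. Therefore
$$\log\frac{\rho(\mathcal C_{\rm c})}{R_{\rm c}(b)}\le\frac1{2I}\sum_jd_j\log\frac k{d_j}\le\frac{Nk-I}{2I}=O(k^{-1/2}).$$
This is $o(\min\{1,\sqrt b\})$, so (4) completes the proof. ∎

### A.3 Proof of Theorem 3

The number of constraints is now unrestricted, so we avoid counting them. Instead we show that a sample from $q_\beta$ can often be moved into $\mathcal C$ by changing few coordinates.

**Lemma 5 (Repair).** Let $(X_i,Y_i)$, $i\le d$, be independent pairs with $\mathbb P(X_i=Y_i\mid Y_i)\ge e^{-\beta}$ almost surely. Let $Y^W$ equal $X$ on $W$ and $Y$ elsewhere. For every $k$-local $\mathcal C\subseteq\mathbb R^d$ and $M\in\mathbb N$,
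$$\mathbb P\big(Y^W\in\mathcal C\text{ for some }|W|\le kM\big)\ge\mathbb P(X\in\mathcal C)-\exp(-Me^{-\beta k}).$$

*Proof.* Reveal $Y$ and start with $W=\emptyset$. While $Y^W\notin\mathcal C$, take the least violated constraint $j$, reveal $X$ on $S_j\setminus W$, and add $S_j$ to $W$.

Call a step *fatal* if every newly revealed $X_i$ equals $Y_i$. This includes the case where nothing new is revealed. At a fatal step, $X$ agrees on $S_j$ with the vector that violated constraint $j$, so $X\notin\mathcal C$.

Given $Y$ and the past, the unrevealed $X_i$ are independent and keep their conditional laws. Each step is therefore fatal with probability at least $e^{-\beta k}$. So the probability that $X\in\mathcal C$ and $M$ steps are performed is at most $(1-e^{-\beta k})^M$. Whenever fewer steps are performed, the final $W$ has the required properties. ∎

**Lemma 6.** Fix $\gamma\in(0,1/2)$ and let $\beta=(1-\gamma)b$. For large $I$ and all $d\le I$, every $k$-local $\mathcal C\subseteq\mathbb R^d$ of standard Gaussian measure at least $1/(2\log I)$ satisfies
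$$\log\mathrm{Vol}(\mathcal C)\ge dH(\beta)-I^{1-\gamma/2}.$$

*Proof.* Draw $Y_i\sim q_\beta$ independently. With probability $e^{-\beta}$ set $X_i=Y_i$. Otherwise draw $X_i$ from $(\varphi-e^{-\beta}q_\beta)/(1-e^{-\beta})$, which is a density because $q_\beta\le e^\beta\varphi$. Then $X$ is standard Gaussian. With $M=\lceil I^{1-\gamma}\log I\rceil$, the error term in Lemma 5 is at most $1/I$.

Let $E$ be the event
$$\sum_ig(Y_i)\ge dm-I^{3/4},\qquad\max_ig(Y_i)\le2\log I.$$
By (9) below, $g(Y_i)$ has tail at most $e^{-s}$ and second moment at most $2$. Chebyshev's inequality and a union bound give $\mathbb P(E^c)\le3I^{-1/2}$. By Lemma 5, some *fixed* $W$ with $|W|\le kM$ therefore satisfies
$$\mathbb P(Y^W\in\mathcal C,\ E)\ge\frac{(I+1)^{-kM}}{4\log I}.$$

Since $\varphi\le1$, the density of $Y^W$ at $z$ is at most $\prod_{i\notin W}q_\beta(z_i)$. The variance of $q_\beta$ is at most $e^\beta$, so
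$$-\log t\le H(\beta)\le\tfrac12\big(\beta+\log(2\pi e)\big)\le\log I.$$
On $E$ we thus have $-\log q_\beta(Y_i)\le3\log I$ for every $i$. The density of $Y^W$, evaluated at $Y^W$, is then at most
$$\exp\big(-dH(\beta)+I^{3/4}+3kM\log I\big).$$
Dividing the probability by this density bound gives
$$\log\mathrm{Vol}(\mathcal C)\ge dH(\beta)-I^{3/4}-O(kM\log I).$$
As $kM\log I=I^{1-\gamma+o(1)}$ and $\gamma<1/2$, the lemma follows. ∎

**Proof of Theorem 3.** Put $\gamma=\eta/2$ and $\beta=(1-\gamma)b$. Every fixed negative power of $I$ is $o(\min\{1,b\})$, so (4) absorbs errors of that size in $\log\rho$.

(a) Color the sites with $D+1$ colors, working upstream from the outlets, so that each family $\{v\}\cup\mathrm{up}(v)$ receives distinct colors. Let $U$ be a largest color class and $W$ its complement. The density of $\epsilon$ is proportional to $\prod_ve^{-Z_v^2/2}$, and each factor involves at most one site of $U$. Given $\epsilon_W$, the coordinates in $U$ are therefore independent Gaussians.

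Let $G$ be the set of $y\in\mathbb R^W$ for which $\mathcal C_y$ has conditional probability at least $1/(2\log I)$. Then $\mathbb P(\epsilon_W\in G)\ge1/(2\log I)$. Each section is $k$-local and remains so after its coordinates are standardized. Applying Lemma 6 to the sections, Lemma 1 to $G$, and then (5), we obtain
$$I\log\rho(\mathcal C)\ge|U|\log R_{\rm p}(\beta)-I^{1-\gamma/2}-O\big(\sqrt{I\log\log I}\big).$$
Since $|U|\ge I/(D+1)$, the claim follows from (4).

(b) Let $\lambda_0$ be the least eigenvalue of $\Sigma$. In distribution, $\epsilon=\xi+\sqrt{\lambda_0}\,X$, where $X$ is standard Gaussian and independent of $\xi$. For some value of $\xi$, the $k$-local set $(\mathcal C-\xi)/\sqrt{\lambda_0}$ has standard Gaussian measure at least $1/\log I$. Apply Lemma 6, the bound $\det\Sigma\le(\kappa\lambda_0)^I$, and (4).

(c) Work in the coordinates $z=Z(y)$, with $g,m,t$ taken at $b'$. The set $\mathcal C_{\rm p}$ lies in the cube $K=[-2\sqrt{\log I},2\sqrt{\log I}]^I$, on which $g(z_i)\le2\log I$. Let
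$$K_0=\Big\{z\in K:\ \sum_ig(z_i)\le Im+2k\log I\Big\}.$$
On $K_0$, the probability density $\prod_iq_{b'}(z_i)$ is at least $e^{-IH(b')-2k\log I}$. Hence $\mathrm{Vol}(K_0)\le e^{IH(b')+2k\log I}$.

Now fix $z\in K\setminus K_0$. After deleting any $k$ or fewer coordinates, the remaining values $g(z_i)/m$ still sum to more than $I$, so their average exceeds one. Drawing a panel one element at a time shows that $V_j=\prod_{i\in T_j}g(z_i)/m$ has mean at least one. The $V_j$ are independent and identically distributed, so
$$\sum_{j\ge1}\mathbb P(V_jI\log I>j)\ge\mathbb E[V_1I\log I]-1\ge I\log I-1.$$
Thus $z$ passes every panel with probability at most $e^{1-I\log I}$. By Fubini's theorem,
$$\mathbb E\,\mathrm{Vol}(\mathcal C_{\rm p}\setminus K_0)\le e\big(4\sqrt{\log I}/I\big)^I\to0.$$
With probability $1-o(1)$, this volume is at most one. Since $H(b')>0$, we then have
$$\log\rho(\mathcal C_{\rm p})\le\log R_{\rm p}(b')+O\big((k\log I)/I\big).$$
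As $b'=(1+o(1))(\log I)/k'$, (4) proves (c).

For independent sites, rescale the coordinates and take $D=0$, so that $k'=k$. Parts (a) and (c), together with Theorem 1(b), give the final assertion. ∎

### A.4 Proof of Proposition 1

The claims about $R_{\rm c}$ alone follow directly from (1).

The normalization of $q_b$ reads $e^{-b}=\int\min\{\varphi,\varphi(a)\}$. So $a$ increases continuously from $0$ to $\infty$ with $b$, and $H$ is continuous. For $Y\sim q_b$ and $s\ge0$, a change of variables gives
$$\mathbb P(g(Y)>s)=2t\int_s^\infty\frac{e^{-u}\,du}{\sqrt{a^2+2u}}\le e^{-s}\,\mathbb P(g(Y)>0).\tag{9}$$

*Monotonicity.* For any density $q\le e^b\varphi$, Gibbs' inequality bounds its entropy by
$$-\int q\log q_b=-\log t+\int qg\le H(b),$$
with equality throughout only for $q=q_b$. Taking $q=\varphi$, or $q=q_\beta$ with $\beta<b$, shows that $R_{\rm p}$ exceeds one and is strictly increasing.

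*Comparison.* Direct calculation gives
$$\log R_{\rm p}(b)=\tfrac12(\mathbb EY^2-1)-\mathrm{KL}(q_b\|\varphi).\tag{10}$$
We have $\mathrm{KL}(q_b\|\varphi)<b$. Also $\mathbb EY^2\ge R_{\rm p}(b)^2$, because the Gaussian maximizes entropy at a given variance. Hence $R_{\rm p}^2-1-2\log R_{\rm p}<2b$, which means $R_{\rm p}<R_{\rm c}$.

*Small $b$.* The function $e^b\varphi-q_b$ is nonnegative, is supported on $[-a,a]$, and has integral $e^b-1$. Since $a\to0$, it follows that $\mathbb EY^2=1+b+o(b)$ and $\int|q_b-\varphi|=O(b)$. The ratio $q_b/\varphi$ lies in $[e^{b-a^2/2},e^b]$, so it tends to one uniformly. Therefore
$$\mathrm{KL}(q_b\|\varphi)\le\int\frac{(q_b-\varphi)^2}{\varphi}=o(b),$$
and (10) gives $R_{\rm p}(b)-1\sim b/2$.

*Large $b$.* We have $2a\le1/t=\int e^{-g}\le2a+\sqrt{2\pi}$. Together with $t=e^b\varphi(a)$, this gives $a^2\sim2b$ and $2at\to1$. By (9), $m\le1-2at\to0$. Thus $e^{H(b)}\sim2\sqrt{2b}$, as required. ∎

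### A.5 Tail-up model

**Lemma 7.** Under Assumptions 1 and 2, $Z$ is an invertible linear map and $Z(\epsilon)$ is standard Gaussian.

*Proof.* The condition on the weights and the positivity of distances give $\sum_uA_{vu}^2<1$. So $Z$ is well defined, and it is triangular with positive diagonal when sites are ordered downstream.

Let $\xi$ be standard Gaussian and solve $Z(y)=\xi$ in that order. Each $y_v$ depends only on $\xi_v$ and the coordinates of $\xi$ upstream of $v$. Sites not connected by flow, including distinct members of $\mathrm{up}(v)$, are therefore independent. By induction, every $y_v$ has variance $\sigma^2$. For $u$ upstream of $v$, the covariance is $\sigma^2$ times the product of the coefficients $A$ along the path from $u$ to $v$. This equals $\Sigma(u,v)$, so $y$ has the law of $\epsilon$. ∎

**Lemma 8.** Under Assumptions 1 and 2, for each integer $L\ge1$ there is a *cut set* $F$ with $|F|\le I/L$ such that deleting the downstream edge of every site in $F$ leaves connected *pieces* of at most $(D+1)L$ sites. For any $W\supseteq F$, the errors in different pieces are conditionally independent given $\epsilon_W$. For large $k$, there is a partition satisfying (2).

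*Proof.* Visit the sites in downstream order. Put $v$ in $F$, and cut below it, if at least $L$ sites, counting $v$, are still attached to it from upstream. Every piece then has at most $1+D(L-1)$ sites. Each member of $F$ closes a distinct piece of at least $L$ sites, so $|F|\le I/L$.

By Lemma 7, the density is proportional to $\prod_ve^{-Z_v^2/2}$. The factor for $v$ involves only the piece of $v$ and sites of $F$. This proves conditional independence.

Finally, take $L=\lceil\sqrt k\rceil$ and give each piece $P$ the load $|P\cup\mathrm{up}(P)|$. Each load is at most $(D+1)^2L$. The loads sum to at most $I+|F|$, because each site has at most one downstream neighbor. Pack the pieces in order into bins of capacity $k$, opening a new bin when the next piece does not fit. Every bin but the last has load greater than $k-(D+1)^2L$. Taking the union of the pieces in each bin as a block gives
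$$N\le\frac{I+I/L}{k-(D+1)^2L}+1=\big(1+O(k^{-1/2})\big)\frac Ik.\qquad∎$$
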